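# A short proof of the MLE/MDL dichotomy in lossy compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For memoryless sources on a finite alphabet, Madiman and Kontoyiannis showed that lossy Minimum Description Length (MDL) estimators eventually stay in the simplest model containing the optimal reproduction distribution. They also showed that the unpenalized minimizer of the empirical rate leaves that model infinitely often. This paper gives a short, self-contained proof of both statements. The MDL theorem follows from one deterministic inequality, which compares every reproduction distribution directly with an optimal one. No convergence analysis of the estimators is needed, and the optimal distribution need not be unique or have full support.

## 1 Introduction

### 1.1 The Model Selection Problem in Lossy Compression

Suppose a string $x_1^n$ is to be described with distortion at most $D$, using a random codebook drawn from a product distribution $Q^n$. Up to logarithmic terms, the length of the description is $-\log Q^n(B(x_1^n,D))$, where $B(x_1^n,D)$ is the distortion ball around the string [10]. Choosing a codebook can thus be treated as estimating $Q$, with the probability of the ball in the role of a likelihood. This leads to lossy maximum likelihood (LML) and lossy MDL (LMDL) estimators [11, 12].

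The main theorem of Madiman and Kontoyiannis [12, Theorem 6] concerns a nested sequence of models. It states that any complexity penalty of order larger than $\log\log n$ and smaller than $n$ eventually confines the LMDL estimator to the first model containing the optimal distribution $Q^*$. Their Theorems 4 and 5 treat the "pseudo-estimators", in which the codelength is replaced by its large deviations approximation. All three theorems are proved here.

### 1.2 A Proof Strategy: One Slope for All Codebooks

As in classical order selection [7], it suffices to show that no $Q$ improves on the codelength of $Q^*$ by more than $O(\log\log n)$. The proof in [12], the only earlier one we know, does this by locating the best $Q$. It combines:

- a consistency theorem of Harrison [8];
- a uniform version of the ball estimate of Yang and Zhang [15];
- smoothness of the optimal distribution as a function of the source;
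- an iterated logarithm law for the pseudo-LML estimator;
- a perturbation lemma passing from that estimator to the LML estimator.

We do not locate the best $Q$. Instead we tilt *every* $Q$ at the slope that is optimal for $Q^*$, which splits its ball probability into an exponential term and a prefactor. The Kuhn–Tucker condition bounds all the exponential terms at once. A variance inequality shows that all the prefactors are $O(n^{-1/2})$, even on the boundary of the simplex. A matching lower bound is then needed only for $Q^*$.

Several ingredients are known. The Kuhn–Tucker condition is classical [5, Theorem 9.4.1], and Kontoyiannis [9] used it to bound codelengths from below. The $n^{-1/2}$ prefactor appears in [15], and the quadratic expansion of the empirical rate in [2]. The estimates (12) and (15) below, both for $Q^*$ alone, are essentially Lemma 3 of Tan [14]; see also Fan [4]. Lemma 2 uses the concentration argument of Stein's method [1, Chapter 3], which is closely related to zero biasing [6]. All of these are proved below in the form required. Our contribution is the comparison over the whole simplex at one slope, which makes the five steps listed above unnecessary for the MDL theorem.

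### 1.3 Outline

Section 2 states the results. Section 3 proves the comparison inequality, and Section 4 deduces the dichotomy. Appendix A verifies that the derivative mentioned in Theorem 3 exists; it plays no part in the MDL theorem.

## 2 Principles and Main Results

### 2.1 Conventions and Notation

The source alphabet $A$ and the reproduction alphabet $\hat A$ are finite, and $m=|\hat A|$. The simplex of distributions on $\hat A$ is $\Theta$, and $H=\{h\in\mathbb R^{\hat A}:\sum_y h(y)=0\}$ is its tangent space. Logarithms are natural and norms are Euclidean.

As in [12], the distortion function $\rho\ge0$ satisfies $\min_y\rho(a,y)=0$ for every $a$. After rescaling $\rho$ and $D$, we may assume $\rho\le1$. Write

$$B(x_1^n,D)=\Big\{y_1^n:\sum_{i=1}^n\rho(x_i,y_i)\le nD\Big\},\qquad D_{\max}(p)=\min_y\sum_a p(a)\rho(a,y).$$

For a distribution $p$ on $A$, $Q\in\Theta$ and $\beta\ge0$, set

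$$Z_{Q,\beta}(a)=\sum_yQ(y)e^{-\beta\rho(a,y)},\qquad F(p,Q,\beta)=-\beta D-\sum_ap(a)\log Z_{Q,\beta}(a). \tag{1}$$

The rate function of [12] is

$$R(p,Q,D)=\sup_{\beta\ge0}F(p,Q,\beta). \tag{2}$$

It is lower semicontinuous in $(p,Q)$, so $R(P,\cdot,D)$ attains its minimum for any source $P$. The minimizers are called *optimal*.

The letter $C$ denotes finite constants that may change from line to line. They never depend on $n$, on the data, or on $Q$.

### 2.2 Likelihood-based estimators

For a string $x_1^n$ with empirical distribution $p$, define the codelength and pseudo-codelength

$$\ell_n(Q)=-\log Q^n(B(x_1^n,D)),\qquad \tilde\ell_n(Q)=nR(p,Q,D).$$

Let $k:\Theta\to\mathbb N$ be a complexity coefficient and $c(n)>0$ a penalty rate.

**Definition 1.** *An LMDL estimate is a minimizer over $\Theta$ of $\ell_n(Q)+nc(n)k(Q)$. A pseudo-LMDL estimate is a minimizer of $\tilde\ell_n(Q)+nc(n)k(Q)$. A pseudo-LML estimate is a minimizer of $\tilde\ell_n(Q)$.*

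### 2.3 Main Results

We work under the following assumption.

> $(\star)$ The data $\{X_n\}$ are i.i.d. with a distribution $P$ of full support, $0\le D<D_{\max}(P)$, and $Q^*$ is any optimal distribution.

In [12] it is further assumed that $A=\hat A$, and that $Q^*$ is unique and has full support. When these extra conditions hold we write $P\in\mathbb S(D)$.

**Theorem 1.** [Comparison of Lossy Likelihoods] *Under $(\star)$, there are constants $C,n_0$ and a neighborhood $N$ of $P$ with the following property. For all $n\ge n_0$, all strings $x_1^n$ with empirical distribution $p\in N$, and all $Q\in\Theta$,*

$$\tilde\ell_n(Q^*)\le\tilde\ell_n(Q)+Cn\|p-P\|^2, \tag{3}$$

$$\ell_n(Q^*)\le\ell_n(Q)+Cn\|p-P\|^2+C. \tag{4}$$

Taking $Q$ uniform shows that the left-hand sides are finite. The models are specified as follows.

> $(\star\star)$ The sets $L_1\subset\dots\subset L_s\subset L_{s+1}=\Theta$ are arbitrary, $k(Q)=\min\{i:Q\in L_i\}$, and $s^*=k(Q^*)$.

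The next result contains Theorems 5 and 6 of [12].

**Theorem 2.** [Behavior of the MDL Estimators] *Assume $(\star)$ and $(\star\star)$, and let $\log\log n=o(nc(n))$. Then w.p.1, for all large $n$, every LMDL estimate and every pseudo-LMDL estimate lies in $L_{s^*}$.*

For the other half of the dichotomy, $L_{s^*}$ must be thin near $Q^*$.

> $(\star\star\star)$ There is a nonempty open set $U\subset H$ such that $Q^*+tU$ is disjoint from $L_{s^*}$ for all small $t>0$.

**Remark 1.** The hypothesis in [12] is that $L_{s^*}$ has dimension less than $m-1$, understood through its tangent space at $Q^*$ [12, Section 5.2.2]. This implies $(\star\star\star)$: take for $U$ an open ball whose closure misses that tangent space. Some local meaning of dimension is necessary, since the pseudo-LML estimator takes only countably many values.

If $P\in\mathbb S(D)$, then for $p$ near $P$ the function $R(p,\cdot,D)$ has a unique minimizer $\eta(p)$, and $\eta$ is smooth (Appendix A). The last result is Theorem 4 of [12].

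**Theorem 3.** [Behavior of the Pseudo-LML Estimator] *Assume $(\star)$, $(\star\star)$ and $(\star\star\star)$. Suppose that $P\in\mathbb S(D)$ and that the derivative $\Gamma:H\to H$ of $\eta$ at $P$ is non-singular. Then w.p.1 the pseudo-LML estimate lies outside $L_{s^*}$ for infinitely many $n$.*

## 3 Second-order comparison of lossy likelihoods

We assume $D>0$ in this section. The simpler case $D=0$ is treated at the end of the proof of Theorem 1.

### 3.1 Tilting

Define the tilted channel

$$W(y|a)=\frac{Q(y)e^{-\beta\rho(a,y)}}{Z_{Q,\beta}(a)}.$$

Let $\mu_a$ and $v_a$ be the mean and variance of $\rho(a,Y)$ when $Y\sim W(\cdot|a)$. Put $\mu(p,Q,\beta)=\sum_ap(a)\mu_a$ and $v(p,Q,\beta)=\sum_ap(a)v_a$. The function $F$ is convex in $Q$, and

$$\partial_\beta F=\mu-D,\qquad \partial_\beta^2F=-v\in[-1,0]. \tag{5}$$

Fix $\delta>0$ and a closed ball $N$ about $P$ on which $p$ has full support and $D_{\max}(p)\ge D+2\delta$. For every $p\in N$, $Q\in\Theta$ and $\beta\ge0$,

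$$\mu\le D+\delta\quad\Longrightarrow\quad v\ge\delta^2e^{-\beta}/m. \tag{6}$$

To see this, let $b$ be a most likely letter under $Q$. Then $W(b|a)\ge e^{-\beta}/m$ for every $a$, so by Jensen's inequality

$$me^{\beta}v\ \ge\ \sum_ap(a)\big(\rho(a,b)-\mu_a\big)^2\ \ge\ \Big(\sum_ap(a)\rho(a,b)-\mu\Big)^2\ \ge\ \delta^2 .$$

Given a string $x_1^n$ with empirical distribution $p$, draw independent $Y_i\sim W(\cdot|x_i)$ and let $S=\sum_i\rho(x_i,Y_i)$. This sum has mean $n\mu$ and variance $nv$. Substituting $Q(y)=W(y|a)Z_{Q,\beta}(a)e^{\beta\rho(a,y)}$ in the ball probability gives

$$Q^n(B(x_1^n,D))=e^{-nF(p,Q,\beta)}\,\Phi,\qquad \Phi=E\big[e^{\beta(S-nD)}\mathbf 1\{S\le nD\}\big]. \tag{7}$$

### 3.2 The exponent

**Fact 1.** [Minimax Theorem [13]] *Let $K$ be a compact convex subset of Euclidean space and $I$ an interval. If $f:K\times I\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\min_K\sup_If=\sup_I\min_Kf$.*

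**Lemma 1.** *There is $\beta^*>0$ such that, after shrinking $N$, each $p\in N$ has a slope $\beta_p\in(0,2\beta^*)$ with $\mu(p,Q^*,\beta_p)=D$ and*

$$R(p,Q^*,D)=F(p,Q^*,\beta_p)\le F(p,Q,\beta^*)+C\|p-P\|^2\quad\text{for all }Q\in\Theta. \tag{8}$$

*Proof.* The continuous function $\min_QF(P,Q,\beta)$ is at most $\log m-\beta D$, as the uniform $Q$ shows. It therefore has a maximizer $\beta^*\ge0$. By Fact 1 and the optimality of $Q^*$,

$$F(P,Q^*,\beta)\le F(P,Q^*,\beta^*)\le F(P,Q,\beta^*)\quad\text{for all }Q,\beta. \tag{9}$$

Since $\mu(P,Q^*,0)\ge D_{\max}(P)>D$, the first inequality and (5) force $\beta^*>0$ and $\mu(P,Q^*,\beta^*)=D$.

Let $r(a)=Z_{Q,\beta^*}(a)/Z_{Q^*,\beta^*}(a)$. Differentiating the second inequality in (9) along the segment from $Q^*$ to $Q$ gives the Kuhn–Tucker condition

$$\sum_aP(a)r(a)\le1. \tag{10}$$

Applying $\log u\le u-1$ to each of the two logarithms below, and then (10), we obtain

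$$
\begin{aligned}
F(p,Q^*,\beta^*)-F(p,Q,\beta^*)
&=\sum_ap(a)\log\frac{P(a)r(a)}{p(a)}+\sum_ap(a)\log\frac{p(a)}{P(a)}\\
&\le\sum_a\frac{(p(a)-P(a))^2}{P(a)} .
\end{aligned}\tag{11}
$$

By (6), $\partial_\beta\mu=-v<0$ at $(P,Q^*,\beta^*)$. The implicit function theorem thus gives, for $p$ near $P$, a root $\beta_p$ of $\mu(p,Q^*,\beta)=D$ with $|\beta_p-\beta^*|\le C\|p-P\|$. By (5), this root maximizes $F(p,Q^*,\cdot)$, and

$$F(p,Q^*,\beta_p)-F(p,Q^*,\beta^*)\le\tfrac12(\beta_p-\beta^*)^2\le C\|p-P\|^2. \tag{12}$$

Adding (11) and (12) proves (8). □

### 3.3 The prefactor

Bounding $\Phi$ by $1$ would cost $\frac12\log n$, which exceeds some of the penalties allowed in Theorem 2. The following lemma gives the correct order.

**Lemma 2.** *Let $S$ be a finite sum of independent $[0,1]$-valued random variables, with $\operatorname{Var}S=\sigma^2>0$.*

1. *For all $\beta>0$ and $t\in\mathbb R$, $\;Ee^{-\beta|S-t|}\le e^{2\beta}/(\beta\sigma)$.*
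2. *If $\sigma\ge24$, then $\Pr\{ES-5\le S\le ES\}\ge1/(8\sigma)$.*

*Proof.* Write $T=S-ES=\sum_i\xi_i$, where the $\xi_i$ are independent and centered with $|\xi_i|\le1$. Put $T_i=T-\xi_i$. Let $g\ge0$ be bounded and piecewise continuous, and let $f$ be an indefinite integral of $g$. Since $E[\xi_if(T_i)]=0$,

$$E[Tf(T)]=\sum_iE\Big[\xi_i^2\int_0^1g(T_i+u\xi_i)\,du\Big].$$

The integral lies between the infimum and the supremum of $g$ on $[T_i-1,T_i+1]$. This interval is independent of $\xi_i$ and is contained in $[T-2,T+2]$. Hence

$$\sigma^2\,E\inf_{[T-2,T+2]}g\ \le\ E[Tf(T)]\ \le\ \sigma^2\,E\sup_{[T-2,T+2]}g. \tag{13}$$

For part 1, take $g(u)=e^{-\beta|u+ES-t|}$ and choose $f$ with $|f|\le1/\beta$. The left side of (13) is at least $\sigma^2e^{-2\beta}Ee^{-\beta|S-t|}$. The middle term is at most $E|T|/\beta\le\sigma/\beta$.

For part 2, take $g=\mathbf 1_{[-3,-2]}$ and $f(u)=\int_{-\infty}^ug$. The right side of (13) is $\sigma^2\Pr\{-5\le T\le0\}$. Since $uf(u)\ge\max(u,0)-3$, the middle term is at least $\frac12E|T|-3$. Now $ET^4\le3\sigma^4+\sigma^2\le4\sigma^4$, so Hölder's inequality $\sigma^6\le(E|T|)^2ET^4$ gives $E|T|\ge\sigma/2$. Finally, $\sigma/4-3\ge\sigma/8$. □

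*Proof of Theorem 1.* Inequality (3) follows from (8) and (2).

For (4), first apply (7) to an arbitrary $Q$ at the slope $\beta^*$. There are two cases.

- If $\mu\le D+\delta$, then $\operatorname{Var}S\ge n/C$ by (6). Part 1 of Lemma 2, with $t=nD$, gives $\Phi\le C/\sqrt n$.
- If $\mu>D+\delta$, Chebyshev's inequality gives $\Phi\le\Pr\{S\le nD\}\le1/(n\delta^2)$.

In either case,

$$\ell_n(Q)\ge nF(p,Q,\beta^*)+\tfrac12\log n-C. \tag{14}$$

Next apply (7) to $Q^*$ at the slope $\beta_p$. Now $ES=nD$, and $n/C\le\operatorname{Var}S\le n$ by (6). For $n\ge n_0$, part 2 of Lemma 2 gives $\Phi\ge e^{-5\beta_p}/(8\sqrt n)$. Thus

$$\ell_n(Q^*)\le nF(p,Q^*,\beta_p)+\tfrac12\log n+C. \tag{15}$$

Subtracting (14) from (15) and using (8) proves (4).

If $D=0$, put $Z_Q(a)=Q\{y:\rho(a,y)=0\}$. Then $\ell_n(Q)=\tilde\ell_n(Q)=-n\sum_ap(a)\log Z_Q(a)$ exactly. Optimality of $Q^*$ gives $Z_{Q^*}>0$ and, by the same differentiation as before, (10) with $r=Z_Q/Z_{Q^*}$. The calculation (11) then proves both (3) and (4). □

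### 3.4 Implications

The two uniform expansions in [12] are not needed below, but they follow from the same estimates.

Let $\Theta_0$ be a compact subset of the interior of $\Theta$. For $p\in N$ and interior $Q$, the mean $\mu(p,Q,\beta)$ decreases from above $D$ to $0$ as $\beta$ runs from $0$ to $\infty$. By (6) it crosses $D$ at a single slope $\beta(p,Q)$, which is smooth in $(p,Q)$. On $N\times\Theta_0$ this slope is therefore bounded away from $0$ and $\infty$, and is Lipschitz in $p$.

Using both parts of Lemma 2 at this slope, and arguing as in (12), we get uniformly on $N\times\Theta_0$

$$\ell_n(Q)=\tilde\ell_n(Q)+\tfrac12\log n+O(1),\qquad R(p,Q,D)=F(p,Q,\beta(P,Q))+O(\|p-P\|^2).$$

Together with (16) below, these are Theorems 2 and 3 of [12].

## 4 The LML/LMDL Dichotomy

Let $\hat P_n$ be the empirical distribution of $X_1^n$. We use three textbook results on i.i.d. sequences [3].

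**Fact 2.** *The following hold under $(\star)$.*

1. [Law of the Iterated Logarithm] *With probability one,*
$$n\|\hat P_n-P\|^2=O(\log\log n). \tag{16}$$
2. [Central Limit Theorem] *$\sqrt n(\hat P_n-P)$ converges in law to a centered Gaussian vector $G$ with $\operatorname{Var}\langle h,G\rangle=\operatorname{Var}h(X_1)$ for all $h\in\mathbb R^A$.*
3. [Hewitt–Savage Law] *An event determined by $\{X_n\}$ and invariant under finite permutations of the sequence has probability $0$ or $1$.*

### 4.1 Behavior of the LMDL and pseudo-LMDL estimators

*Proof of Theorem 2.* Fix a realization satisfying (16), so that $\hat P_n\in N$ eventually. Every $Q\notin L_{s^*}$ has $k(Q)\ge k(Q^*)+1$. By (4), simultaneously for all such $Q$,

$$\big[\ell_n(Q)+nc(n)k(Q)\big]-\big[\ell_n(Q^*)+nc(n)k(Q^*)\big]\ \ge\ nc(n)-O(\log\log n).$$

The right side is eventually positive, and then no such $Q$ is a minimizer. The same argument with (3) applies to $\tilde\ell_n$. □

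**Remark 2.** If also $c(n)\to0$ and the models are closed, underfitting is excluded as well. Indeed, $\ell_n\ge\tilde\ell_n$ by (7). With (15), this shows that either estimator $\hat Q_n$ satisfies

$$R(\hat P_n,\hat Q_n,D)\le R(\hat P_n,Q^*,D)+o(1)\to R(P,Q^*,D).$$

By lower semicontinuity, every limit point of $\hat Q_n$ is optimal. Combined with Theorem 2, this shows that $k(\hat Q_n)$ eventually equals the least complexity of an optimal distribution.

### 4.2 Behavior of the pseudo-LML estimator

*Proof of Theorem 3.* Let $E_n$ be the event that $\hat P_n$ lies in the neighborhood where $\eta$ is defined and that $\eta(\hat P_n)\notin L_{s^*}$. On this event the pseudo-LML estimate is $\eta(\hat P_n)$.

By the central limit theorem and differentiability, $\sqrt n\,(\eta(\hat P_n)-Q^*)$ converges in law to $\Gamma G$. Since $P$ has full support, $\operatorname{Var}h(X_1)>0$ for every nonzero $h\in H$. As $\Gamma$ is non-singular, $\Gamma G$ has a positive density on $H$. Assumption $(\star\star\star)$ with $t=n^{-1/2}$ now gives

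$$\Pr\{E_n\text{ i.o.}\}\ \ge\ \liminf_n\Pr(E_n)\ \ge\ \Pr\{\Gamma G\in U\}\ >\ 0 .$$

A finite permutation of the data changes only finitely many of the $\hat P_n$. By the Hewitt–Savage law, $\Pr\{E_n\text{ i.o.}\}=1$. □

## 5 Conclusion

The lossy MDL theorem rests on one estimate: no i.i.d. codebook distribution improves on the codelength of an optimal one by more than $O(1+n\|\hat P_n-P\|^2)$. This estimate holds string by string, and the source enters the proof of Theorem 2 only through (16). That theorem therefore extends to any process whose empirical distributions satisfy (16), with $Q^*$ optimal for the marginal $P$. Irreducible finite Markov chains are an example. Finiteness of the alphabets is used in (6) and (11), and the argument does not settle the case of general alphabets.

## A Smoothness of the optimal reproduction distribution

The following is Proposition 1 of [12]. We include a proof so that the statement of Theorem 3 does not rely on that paper.

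**Lemma 3.** *If $P\in\mathbb S(D)$, then for $p$ near $P$ the function $R(p,\cdot,D)$ has a unique minimizer $\eta(p)$, which is smooth in $p$.*

*Proof.* Let $D>0$. By (9), $(Q^*,\beta^*)$ is an interior critical point of $F(P,\cdot,\cdot)$. Suppose $(h,t)\in H\times\mathbb R$ is in the kernel of the Hessian there. Pairing with $(h,-t)$ cancels the mixed terms and leaves

$$\sum_aP(a)\Big(\frac{Z_{h,\beta^*}(a)}{Z_{Q^*,\beta^*}(a)}\Big)^2+t^2\,v(P,Q^*,\beta^*)=0,$$

where $Z_{h,\beta}$ is defined by (1). Hence $t=0$ and $Z_{h,\beta^*}\equiv0$. The $\beta$-component of the kernel equation then says that $\mu$ has zero derivative in the direction $h$.

Along the line $Q^*+\epsilon h$ the normalizers $Z_{Q,\beta^*}$ are constant. So $F(P,\cdot,\beta^*)$ is constant on this line, and $\mu(P,\cdot,\beta^*)$ is affine, hence identically $D$. By (5), $Q^*+\epsilon h$ is optimal for small $\epsilon$, and uniqueness forces $h=0$.

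The Hessian is thus non-singular. For $p$ near $P$, the implicit function theorem gives a smooth, isolated critical point $(\eta(p),\gamma(p))$ of $F(p,\cdot,\cdot)$. Since $F$ is convex in $Q$ and concave in $\beta$, this is a saddle point. So $\eta(p)$ minimizes $R(p,\cdot,D)$.

Every minimizer forms a saddle point with $\gamma(p)$, and the minimizers form a convex set. A second minimizer would therefore produce critical points arbitrarily close to the isolated one, which is impossible.

For $D=0$, delete the variable $\beta$ and use $Z_Q(a)=Q\{y:\rho(a,y)=0\}$ throughout. □

## References

[1] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[2] A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory*, 48:1590–1615, 2002.

[3] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

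[4] Y. Fan. Exact redundancy under average and almost-sure distortion constraints. arXiv:2611.19729, 2026.

[5] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[6] L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 7:935–952, 1997.

[7] E. J. Hannan and B. G. Quinn. The determination of the order of an autoregression. *J. Roy. Statist. Soc. Ser. B*, 41:190–195, 1979.

[8] M. Harrison. The convergence of lossy maximum likelihood estimators. Brown University APPTS Report 03-5, 2003.

[9] I. Kontoyiannis. Pointwise redundancy in lossy data compression and universal lossy data compression. *IEEE Trans. Inform. Theory*, 46:136–152, 2000.

[10] I. Kontoyiannis and J. Zhang. Arbitrary source models and Bayesian codebooks in rate-distortion theory. *IEEE Trans. Inform. Theory*, 48:2276–2290, 2002.

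[11] M. Madiman, M. Harrison, and I. Kontoyiannis. Minimum description length vs. maximum likelihood in lossy data compression. In *Proc. IEEE Int. Symp. Inform. Theory*, 2004.

[12] M. Madiman and I. Kontoyiannis. Second-order properties of lossy likelihoods and the MLE/MDL dichotomy in lossy compression. Brown University APPTS Report 04-5, 2004; revised 2005.

[13] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

[14] V. Y. F. Tan. Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources. arXiv:2611.13573, 2026.

[15] E.-H. Yang and Z. Zhang. On the redundancy of lossy source coding with abstract alphabets. *IEEE Trans. Inform. Theory*, 45:1092–1110, 1999.
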